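# Decisions or Signals? Activity Detection in Cell-Free Massive MIMO Networks with a Fixed Backhaul Budget per Access Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** An access point (AP) in a cell-free network can help to identify the active users by forwarding either local decisions or its received signal. We ask what it should send when its backhaul link carries a single message of $B$ bits. The model has $N$ users, single-antenna APs, Rayleigh fading, bounded path loss in a fixed disk, a fixed activity probability and noise level, and Gaussian pilots of length $N^{1/2+\delta}\le L\le N$. Let $\gamma=N/L$, $b=\min\{B,L\}$ and $\ell=\min\{b,\gamma,\log(eN/b)\}$. For every $B$, the number of APs that is necessary and sufficient for a per-user error probability $\epsilon\in[e^{-N^c},c]$, with $c$ a small constant, has order
$$\frac{\log(1/\epsilon)}{b\ell/(\gamma^2N)+b^2/N^2}.$$
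The converse covers all encoders. Forwarding decisions attains the first term in the denominator, and forwarding signals attains the second. When $\gamma\to\infty$, $\gamma\le N^{1/7}$, $L/\gamma\le B=o(L)$ and the users are uniformly spread, we also find the exact error exponent, provided that it diverges and is $N^{o(1)}$. It is the sum of a decision term and a signal term, each evaluated at the full budget. It is attained by sending the names of the locally detected users with the phases of their channel estimates. Finally, if the large-scale fading coefficients are i.i.d. instead of geometric, a third term $L/N^2$ appears.

## I. Introduction

Massive connectivity requires a network to find which of its many users are transmitting. In cell-free massive MIMO, the evidence is spread over many APs and reaches the central processing unit (CPU) through links of finite capacity. Guo and Gursoy [1] studied two ways to collect it. In centralized detection, the APs forward their received pilots. In distributed detection, they forward a decision on each user. Using a replica-symmetric decoupling, they argued that both error probabilities vanish as the number of APs grows, and they cited a smaller backhaul load as the advantage of decisions. This leaves open which message is better at an equal number of bits, and whether some other message beats both.

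Several specific schemes have been compared by simulation. Utkovski et al. [2] considered quantize-and-forward and detect-and-forward in cloud radio access networks, and theirs is the closest earlier work. Chen, Sohrabi and Yu studied quantized likelihood ratios [3] and compared quantized covariances with quantized activity estimates [4]. Li et al. [5] made a related comparison for asynchronous cell-free networks. These comparisons do not bound the performance of arbitrary encoders. The scaling laws in [6], [7] assume unquantized observations.

General lower bounds are available in distributed statistics. Barnes, Han and Özgür [8] bound the Fisher information of a $B$-bit message through the heaviest one-dimensional tail of the score. This gives an $O(B^2)$ dependence for Gaussian variances. Acharya et al. [9] give a Hellinger-distance framework, with explicit bounds for orthogonal or sub-Gaussian perturbations. We borrow the conditional-mean viewpoint of [8] and the coordinate-wise testing reduction of [9]. In activity detection, however, the perturbations are correlated, and their tails depend strongly on the direction. A tight answer has to treat these directions separately.

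For the model in Section II, our contributions are as follows.

- We determine the optimal error exponent up to constant factors, for every budget and every placement, down to an error probability of $e^{-N^c}$ (Theorem 1). Decisions are order-optimal below $B_0=(L/\gamma)\log(e\gamma)$ bits, and signals are order-optimal above it.
- In the range stated in the abstract, which contains $B_0$, we find the exact exponent and an encoder that attains it (Theorem 2). The two uses of the backhaul turn out not to compete for bits.
- We show that bounded i.i.d. large-scale fading gives a different law (Theorem 3). With one-bit links, it reduces the required number of APs by a factor of order $\gamma$.

Section II gives the model and Section III the preliminaries. Section IV proves the converse, and Section V gives matching detectors. Section VI derives the exact exponent. Section VII treats i.i.d. fading, and Section VIII concludes.

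## II. System Model

We use the model of [1] with Gaussian pilots. There are $N$ users and $M$ single-antenna APs at arbitrary fixed positions in a disk of radius $R$. If user $i$ and AP $j$ are at distance $r_{ij}$, their large-scale fading coefficient is $\beta_{ij}=\min(r_{ij}^{-\alpha},d_0^{-\alpha})$. Thus $\beta_{ij}$ lies in a fixed interval $[\beta_-,\beta_+]\subset(0,\infty)$ and is a Lipschitz function of the user's position.

The activities $a_i$ are i.i.d. Bernoulli$(\lambda)$ with $0<\lambda<1$. The pilots $\phi_i\sim\mathcal{CN}(0,I_L/L)$ are independent and form the columns of $\Phi$. AP $j$ receives
$$y_j=\sum_i a_i\sqrt{\beta_{ij}}\,h_{ij}\phi_i+n_j,$$
with independent $h_{ij}\sim\mathcal{CN}(0,1)$ and $n_j\sim\mathcal{CN}(0,\sigma_0^2I_L)$, where $\sigma_0>0$. Given $(\Phi,a)$, the vectors $y_j$ are independent and
$$y_j\sim\mathcal{CN}(0,\Sigma_j),\qquad \Sigma_j=\sigma_0^2I+\sum_i a_i\beta_{ij}\phi_i\phi_i^H .$$

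All parties know the pilots and the $\beta_{ij}$, and they may share independent randomness. Without hearing the other APs, AP $j$ sends one message $m_j\in\{1,\dots,2^B\}$, where $B\ge1$ is an integer. The CPU outputs $\hat a$. Let $P^*$ be the infimum, over all encoders and fusion rules, of
$$P_{\rm err}=\frac1N\sum_i\Pr(\hat a_i\ne a_i).$$
The probability includes the draw of the pilots.

Throughout, $N$ is large and $N^{1/2+\delta}\le L\le N$ for a fixed $\delta\in(0,1/2]$. Positive constants $c,C$ depend only on $\delta,\lambda,\sigma_0,R,d_0,\alpha$. Logarithms are natural. We write
$$\gamma=\frac NL,\quad \bar B=B\log2,\quad \nu_j=\sigma_0^2+\frac\lambda L\sum_i\beta_{ij}\asymp\gamma,\quad s_{ij}=\frac{\beta_{ij}}{\nu_j}\asymp\frac1\gamma,$$
$$b=\min\{B,L\},\qquad \ell=\min\Big\{b,\gamma,\log\frac{eN}b\Big\},\qquad \mathcal E=\frac{b\ell}{\gamma^2N}+\frac{b^2}{N^2}.$$

**Remark 1:** The budget is a hard limit on each link. Bits cannot be moved between APs or coherence intervals.

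**Remark 2:** We use no decoupling assumption. The messages are independent given the pilots, the shared randomness and the whole vector $a$. We do not assume that they are independent given $a_i$ alone.

## III. Preliminaries

### A. Gaussian Inequalities

We freely use standard concentration, net, symmetrization and contraction bounds, as well as the Gaussian Poincaré and hypercontractive inequalities [10]–[12]. We also need the following facts.

**Property 1.**

(a) *(Talagrand [13].)* If $P$ is the standard Gaussian law on $\mathbb R^n$, every law $Q$ can be coupled with $P$ at mean squared distance at most $2D(Q\|P)$.

(b) *(Chen, Dafnis and Paouris [14, Thm. 1].)* Let $z_1,\dots,z_n$ be jointly circular Gaussian, with a correlation matrix of norm at most $\kappa$. For bounded real functions $f_i$,
$$\log \mathbb E e^{\sum_i f_i(z_i)}\le\kappa^{-1}\sum_i\log\mathbb E e^{\kappa f_i(z_i)}.$$

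(c) For Hermitian $A$ with $\|A\|<1$, let $\Lambda_A$ be the density of $\mathcal{CN}(0,I+A)$ relative to $\mathcal{CN}(0,I)$. Under the latter law, $\mathbb E\Lambda_A\Lambda_{A'}=1/\det(I-AA')$.

Part (c) is a Gaussian integral. By (b), Chernoff bounds for independent summands remain valid with their exponents divided by $\kappa$. Expanding (b) to second order gives $\operatorname{Var}\sum_i f_i(z_i)\le\kappa\sum_i\operatorname{Var}f_i(z_i)$.

### B. Regular Pilots

Let $v_i=\phi_i/\|\phi_i\|$. Let $\tilde v_i$ have the phases of $\phi_i$ and entries of modulus $L^{-1/2}$. Put $t=N^{\delta/4}$, so that $t/\sqrt N=o(1/\gamma)$.

**Property 2.** With probability at least $1-e^{-N^c}$, the pair $(\Phi,a)$ is *regular*, meaning that (a)–(c) hold.

(a) For every set $S$ of $k$ users and every unit vector $u$,
$$\big|\|\Phi_Su\|-1\big|\le C\sqrt{k\log(eN/k)/L}+L^{-1/4}.$$
Also, $|\tilde v_i^H\phi_i|^2\ge1/2$ for all $i$.

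(b) $c\gamma I\preceq\Sigma_j\preceq C\gamma I$ for every choice of coefficients in $[\beta_-,\beta_+]$.

(c) For $j\le N^3$, the matrix $\Xi_j=\Sigma_j/\nu_j-I$ has norm at most $C\gamma^{-1/2}$ and entries of modulus at most $t/\sqrt N$. For $v\in\{v_i,\tilde v_i\}$ and $i'\ne i$,
$$\big|v^H\Xi_jv-a_is_{ij}|v^H\phi_i|^2\big|\le \frac t{\sqrt N},\qquad \frac{|v_i^H\Sigma_jv_{i'}|}{\nu_j}\le\frac t{\sqrt L}.$$

Moreover, with probability $1-o(1)$,
$$\Big\|\sum_i f_i(\phi_i\phi_i^H-I/L)\Big\|_F\le C\|f\|_2\quad\text{for all }f\in\mathbb R^N.\tag{1}$$

*Proof:* Part (a) follows from the usual singular value bound, a union bound over $S$, and concentration of $\|\phi_i\|_1/\sqrt L$ around $\sqrt\pi/2$.

For fixed unit vectors $u,u'$, the sum $\sum_i a_i\beta_{ij}u^H\phi_i\phi_i^Hu'$ has independent terms of sub-exponential norm $O(1/L)$. It deviates from its mean by more than $r\sqrt N/L$ with probability at most $Ce^{-c\min(r^2,r\sqrt N)}$. Taking $r=C\sqrt L$ and using a net gives the norm bound in (c). The same bound with unit coefficients, together with $\sigma_0>0$, gives (b). Taking $r=ct$ gives the entrywise bound and, after conditioning on $\phi_i$, the bound on $v^H\Xi_jv$.

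For the last bound in (c), remove user $i$ from $\Sigma_j$. Its own term contributes $O(|\phi_i^Hv_{i'}|)$. The rest is the inner product of the uniform vector $v_i$ with an independent vector of norm $O(\gamma)$. Both have Gaussian tails.

For (1), regard $F_i=\phi_i\phi_i^H-I/L$ as a vector in $\mathbb R^{L^2}$. Its covariance is $I/L^2$, and $\|F_i\|^2\le5$ when $\|\phi_i\|^2\le2$. Discard the terms violating this condition; with high probability there are none. By the matrix Chernoff bound [15], $\|\sum_iF_iF_i^T\|$ exceeds $r$ with probability at most $L^2(eN^{-2\delta}/r)^{r/5}$. Take $r=10/\delta$. ∎

Part (a) implies that, for every unit vector $u$,
$$\sum_i|f_i|\,|\phi_i^Hu|^2\le C\Big(\|f\|_\infty+\frac{\sqrt N}L\|f\|_2\Big).\tag{2}$$
Indeed, let $k_*$ be the largest $k\le N$ with $k\log(eN/k)\le L$. The $k_*$ largest values of $|\phi_i^Hu|^2$ have a bounded sum. For $k>k_*$, the $k$th largest is at most $C\log(eN/k)/L$. The squares of these bounds sum to $O(N/L^2)$, so Cauchy–Schwarz gives (2).

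## IV. Activity Detection with Arbitrary Encoders

Fix the shared randomness and a regular pair $(\Phi,a)$ satisfying (1). Consider one AP and omit its index. Define
$$w=\Sigma^{-1/2}y,\qquad g_i=\sqrt{\beta_i}\,\Sigma^{-1/2}\phi_i,\qquad \rho_i=\|g_i\|^2\le C/\gamma,\qquad X_i=|g_i^Hw|^2/\rho_i.$$
Each $X_i$ is a unit exponential variable. Flipping $a_i$ changes the covariance of $w$ from $I$ to $I\mp g_ig_i^H$, with the upper sign for an active user. The likelihood ratio is
$$\Lambda_i=\frac1{1\mp\rho_i}\exp\Big(\mp\frac{\rho_iX_i}{1\mp\rho_i}\Big).\tag{3}$$
For the message, the likelihood ratio is $1-x_i$, where $x_i=\mathbb E[1-\Lambda_i\mid m]$.

In this section, vectors are indexed by the active users only. For these users, $\Sigma\succeq\sigma_0^2I+\beta_i\phi_i\phi_i^H$ gives $\rho_i\le1-c$. Hence
$$-C/\gamma\le1-\Lambda_i\le\min\{1,CX_i/\gamma\}.\tag{4}$$

Let $h=\log(1/\Pr(m))$. This is the divergence of the conditional law of $w$ given $m$ from its unconditional law. Since there are at most $2^B$ messages,
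$$\Pr(h>\bar B+r)\le e^{-r},\qquad \mathbb Eh\le\bar B,\qquad \mathbb Eh^2\le(\bar B+2)^2.\tag{5}$$

The next property splits any message into three parts. They behave like a list of users, a quantized signal, and a reading of the total power.

**Property 3** *[Decomposition of a Message].* For every message of positive probability, $x=x'+x''+\theta\beta$, where
$$\|x'\|_1\le\frac{Ch}\gamma,\qquad \|x''\|_2\le\frac C\gamma\Big(\sqrt h+\frac{h\sqrt N}L\Big),\qquad|\theta|\le\frac C\gamma\sqrt{\frac hL}.$$
If $B\le L$, then $\bar x=x'+x''$ satisfies $\mathbb E\|\bar x\|_2^2\le CN\mathcal E$.

*Proof:* Let $F=\sum_if_i(1-\Lambda_i)$, viewed as a function of the real standard Gaussian vector $\sqrt2w$. It has mean zero. Put $V=\mathbb E\|\nabla F\|^2$ and $K=\sup\|\nabla^2F\|$. Taylor's formula along the coupling of Property 1(a) gives
$$\langle f,x\rangle\le\sqrt{2hV}+Kh.\tag{6}$$
The second derivative of $\Lambda_i$ in a direction $u$ has modulus at most $C|g_i^Hu|^2$. Therefore (2) yields
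$$K\le C\gamma^{-1}\big(\|f\|_\infty+\|f\|_2\sqrt N/L\big).$$

To compute $V$, let $\Gamma_{ik}=|g_i^Hg_k|^2$ and let $w'$ be an independent copy of $w$. Property 1(c) gives
$$\mathbb E\,\Lambda_i(w)\Lambda_k\big(rw+\sqrt{1-r^2}\,w'\big)=(1-r^2\Gamma_{ik})^{-1}.$$
The derivative at $r=1$ is $\mathbb E\langle\nabla\Lambda_i,\nabla\Lambda_k\rangle$. Thus $V=2\sum_{n\ge1}n\,f^T\Gamma^{\circ n}f$, where $\circ$ denotes entrywise powers. By (1),
$$f^T\Gamma f=\Big\|\sum_if_ig_ig_i^H\Big\|_F^2\le\frac C{\gamma^2}\Big(\|f\|_2^2+\frac{\langle f,\beta\rangle^2}L\Big).\tag{7}$$
In particular, $\|\Gamma\|\le C/\gamma$. Schur's inequality gives $\|\Gamma^{\circ n}\|\le\|\Gamma\|\max_i\rho_i^{2(n-1)}$. The terms with $n\ge2$ therefore contribute at most $C\gamma^{-3}\|f\|_2^2$, and $V$ also obeys the bound in (7).

Substitution in (6) shows that, for all $f$,
$$\langle f,x\rangle\le\frac C\gamma\Big[h\|f\|_\infty+\Big(\sqrt h+\frac{h\sqrt N}L\Big)\|f\|_2+\sqrt{\frac hL}\,|\langle f,\beta\rangle|\Big].$$
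The right side is the support function of the sum of an $\ell_1$ ball, an $\ell_2$ ball and a segment. Hence $x$ belongs to that sum.

Now let $B\le L$. If $\ell=B$, the second claim follows from $\|x'\|_2\le\|x'\|_1$ and (5). Otherwise, put $r_i=(x_i-C\ell/\gamma)_+$ with $C\ge1$ as in (4). If $\ell=\gamma$, then $r=0$. If $\ell=\log(eN/B)$, Jensen's inequality gives
$$\mathbb E\|r\|_2^2\le C\gamma^{-2}\sum_i\mathbb E(X_i-\ell)_+^2\le CB/\gamma^2.$$
Write $\|\bar x\|_2^2=\langle\bar x-r,x'\rangle+\langle r,\bar x-x''\rangle+\langle\bar x,x''\rangle$. Since $\|\bar x-r\|_\infty\le C(\ell/\gamma+|\theta|)$,
$$\|\bar x\|_2^2\le C\big[(\ell/\gamma+|\theta|)\|x'\|_1+\|r\|_2^2+\|x''\|_2^2\big].$$
By (5), the expectation is at most $C\gamma^{-2}(B\ell+B^2N/L^2)=CN\mathcal E$. ∎

The term $\theta\beta$ can be the largest of the three. It is almost equal for neighboring users, however, so it does little to tell them apart.

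**Property 4** *[Lower Bound].* $P^*\ge c\,e^{-CM\mathcal E}$.

*Proof:* Cover the disk by at most $N/2$ squares of side $O(N^{-1/2})$, and pair users within squares. This gives at least $N/4$ disjoint pairs $p=(i,i')$ with $|\beta_{ij}-\beta_{i'j}|\le CN^{-1/2}$ for all $j$.

For a pair with both users active, compare turning off $i$ with turning off $i'$. The squared Hellinger distance between the two laws of one message is
$$H_p^2=\mathbb E\big(\sqrt{1-x_i}-\sqrt{1-x_{i'}}\big)^2\le2\mathbb Ex_i^2+2\mathbb Ex_{i'}^2.\tag{8}$$
We claim that
$$\sum_pH_p^2\le CN\mathcal E.\tag{9}$$

The event $\theta\beta_+>1/2$ forces $h\ge2c_1L$ for some constant $c_1\le1$. If $B>c_1L$, then (9) follows from (8) and $\mathbb Ex_i^2\le C/\gamma^2$. If $B\le c_1L$, this event has probability at most $e^{-c_1L}$. Outside it,
$$\big|\sqrt{1-x_i}-\sqrt{1-x_{i'}}\big|\le C\big(|\bar x_i|+|\bar x_{i'}|+|\theta|N^{-1/2}\big).$$
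Thus $\sum_pH_p^2\le C(\mathbb E\|\bar x\|_2^2+\mathbb E\theta^2+Ne^{-c_1L})$, and Property 3 proves (9).

The Bhattacharyya coefficient $1-H_p^2/2$ is at least $c$. Indeed, by data processing and (4), it is at least $\mathbb E\sqrt{\Lambda_i\Lambda_{i'}}\ge c\,\mathbb E\Lambda_i\Lambda_{i'}\ge c$. The coefficient for all $M$ messages is therefore at least $\exp(-C\sum_jH_{pj}^2)$. The two error probabilities of any test sum to at least half its square.

The decision $\hat a_i$ is such a test. Each of the two activity patterns has prior probability $(1-\lambda)/\lambda$ times that of $a$. Consequently,
$$P_{\rm err}\ge\frac cN\,\mathbb E_{\Phi,a}\Big[\mathbf 1_{\mathcal G}\sum_{p\text{ fully active}}\exp\Big(-C\sum_jH_{pj}^2\Big)\Big].$$
Here $\mathcal G$ is the event that $(\Phi,a)$ is regular, (1) holds, and at least $\lambda^2N/8$ pairs are fully active. Its probability tends to one. Jensen's inequality over $p$ and (9) finish the proof. ∎

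## V. Distributed and Centralized Detection with Limited Backhaul

We now attain each term of $\mathcal E$. Since $\mathcal E\ge N^{-2}$, we may ignore all APs after the first $N^3$. We condition on a regular pair $(\Phi,a)$. The matched filter outputs $z_{ij}=v_i^Hy_j/\sqrt{\nu_j}$ have correlations $O(t/\sqrt L)$ and variances
$$\mathbb E|z_{ij}|^2=1+a_is_{ij}\|\phi_i\|^2+o(1/\gamma).\tag{10}$$

### A. Distributed Activity Detection

Set $q=\max\{1,\lfloor\delta\ell/4\rfloor\}$, $G=2^q-1$ and $k=\lfloor b/q\rfloor$. Then $k\asymp b/\ell$ and $G\le N^{\delta/4}$. Also $kG\le N$, because $q\ge2$ implies $\log G\le\ell-1\le\log(N/b)$.

Each AP independently draws $k$ disjoint random groups of $G$ users. A user passes the local test if $|z_{ij}|^2>\tau_0=\log(G/\eta)$, where $\eta$ is a small constant. Thus $\tau_0\asymp\ell$. If exactly one user in a group passes, the AP names that user. Otherwise it reports "none". This takes $kq\le B$ bits.

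We first show that the tests within a group are nearly independent. Let $I+A$ be the correlation matrix of their inputs, so that $A$ has zero diagonal. Independent uniform rotations of the inputs do not affect the tests. They replace the density $\Lambda_A$ by $\mathbb E_U\Lambda_{UAU^H}$, where $U$ is a diagonal matrix of random phases. By Property 1(c), the $\chi^2$ divergence of this mixture from independence is
$$\mathbb E_U\det(I-AUAU^H)^{-1}-1=O(\|A\|_F^4).$$
The first-order term vanishes because $\mathbb E_UUAU^H=0$. Hence assuming independence changes any probability by $O(G^2t^2/L)=o(1/(G\gamma))$.

Assume independence, and for now drop the error term in (10). User $l$ passes with probability $p_l=pe^{a_l\tau_0\varsigma_l}$, where $p=\eta/G$ and $\varsigma_l=s_{lj}\|\phi_l\|^2/(1+s_{lj}\|\phi_l\|^2)\asymp1/\gamma$. Since $\log G\le\gamma$, we have $Gp_l\le C\eta^c$. User $i$ is named with probability $\pi_i=p_i\prod_{l\ne i}(1-p_l)$.

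Put $\pi_0=p(1-p)^{G-1}\asymp1/G$. If $a_i=0$, then $\pi_i\le\pi_0$. If $a_i=1$ and $\eta$ is small enough, then
$$\log(\pi_i/\pi_0)\ge\tau_0\varsigma_i-2\sum_{l\ne i}p_l\tau_0\varsigma_l\ge c\ell/\gamma.$$
Restoring the error term in (10) and the dependence changes $\pi_i$ by a factor $1+o(\ell/\gamma)$.

The number of APs naming user $i$ is thus a sum of independent Bernoulli variables. Their baseline probability is $p_*=(kG/N)\pi_0\asymp b/(\ell N)$, and the two hypotheses are separated by a relative gap $c\ell/\gamma$. The CPU thresholds the count in the middle of this gap. By the Chernoff bound, its error probability is at most
$$\exp(-cMp_*\ell^2/\gamma^2)\le\exp\big(-cMb\ell/(\gamma^2N)\big).\tag{11}$$

### B. Centralized Activity Detection

We may assume $b\ge4$, since otherwise (11) already has an exponent of order $M\mathcal E$. AP $j$ chooses a uniformly random set $S_j$ of $n=\lfloor b/2\rfloor$ coordinates. For $k\in S_j$, it sends
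$$q_k=\operatorname{sgn}\operatorname{Re}y_{j,k}+\imath\operatorname{sgn}\operatorname{Im}y_{j,k}.$$
The CPU forms
$$U_{ij}=\Big|\sum_{k\in S_j}\overline{\tilde v_{i,k}}\,q_k\Big|^2-\frac{2n}L.$$

Let $\mathsf R$ be the correlation matrix of $y_j$. The arcsine law [16] gives $\mathbb Eq_k\bar q_l=\frac4\pi\mathsf R_{kl}+O(|\mathsf R_{kl}|^3)$ for $k\ne l$. By Property 2(c), these entries and $\|\mathsf R-\Sigma_j/\nu_j\|$ are $O(t/\sqrt N)$. Therefore
$$\mathbb EU_{ij}=\frac4\pi\frac{n(n-1)}{L(L-1)}\Big[a_is_{ij}|\tilde v_i^H\phi_i|^2+O\Big(\frac t{\sqrt N}+\frac{Lt^3}{N^{3/2}}\Big)\Big].$$
The error term is $o(1/\gamma)$, so the two hypotheses are separated by $cn^2/(L^2\gamma)$.

Since $\|\mathsf R\|\le C$, Property 1(b) shows that the sum inside $U_{ij}$ is sub-Gaussian with variance parameter $Cn/L$. Hence $U_{ij}$ has sub-exponential norm at most $Cn/L$. By Bernstein's inequality, thresholding $\sum_jU_{ij}$ gives an error probability of at most
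$$2\exp\big(-cMn^2/(L\gamma)^2\big)\le2\exp(-cMb^2/N^2).\tag{12}$$

### C. The Required Number of APs

**Theorem 1** *[All Backhaul Budgets].* In the model of Section II, for all $M,B\ge1$ and all placements,
$$c\,e^{-CM\mathcal E}\le P^*\le Ce^{-cM\mathcal E}+e^{-N^c}.$$
In particular, for a sufficiently small constant $c$ and $e^{-N^c}\le\epsilon\le c$, the least number of APs that gives $P^*\le\epsilon$ is $\Theta(\log(1/\epsilon)/\mathcal E)$.

*Proof:* The lower bound is Property 4. For the upper bound, take the better of (11) and (12) and add the probability that $(\Phi,a)$ is not regular. ∎

**Remark 3:** Let $B_0=(L/\gamma)\log(e\gamma)$. If $b\le B_0$, then $\ell\ge\min\{b,\log(e\gamma)\}$, and the decision term of $\mathcal E$ is the larger one. If $b\ge B_0$, then $\ell\le2\log(e\gamma)$, and the signal term is at least half the decision term. Between $B_0$ and $L$, the required number of APs falls as $B^{-2}$. Beyond $L$ bits, it improves by at most a constant factor.

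## VI. Joint Forwarding of Decisions and Channel Phases

Near $B_0$, one might expect that an AP has to divide its bits between the two kinds of message. We show that the same bits can serve both purposes.

Put $\mu=\bar B/L$ and $\tau=\log(N/B)$, and define
$$\mathcal V=\max_\omega\ \min_i\ \sum_{j=1}^Ms_{ij}^2\big(\mu^2+\omega_{ij}\bar B\tau\big).$$
The maximum is over $\omega_{ij}\ge0$ with $\sum_i\omega_{ij}=1$ for every $j$. This linear program allocates the local tests of each AP among the users.

**Theorem 2** *[Exact Error Exponent].* Let $N\to\infty$ with
$$\gamma\to\infty,\qquad\gamma\le N^{1/7},\qquad L/\gamma\le B=o(L).$$
Suppose that the empirical distribution of the users converges to the uniform law on the disk. The AP positions are arbitrary. If $\mathcal V\to\infty$ and $\mathcal V=N^{o(1)}$, then
$$\log(1/P^*)=(1+o(1))\,\mathcal V/8.$$

The next two subsections prove the theorem. Let $D=\mu^2+\bar B\tau/N$. The assumptions give
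$$\tau\asymp\log\gamma,\qquad \gamma^{-2}+\mu/\gamma=o(D),\qquad\mathcal V\asymp MD/\gamma^2,\qquad M\le N.\tag{13}$$
We use Property 2 with $\delta=1/8$, so $t=N^{1/32}$. For the AP under consideration, write $T=(\Sigma/\nu)^{-1/2}$, so that $\|T-I\|=O(\gamma^{-1/2})$.

Fix $\varepsilon>0$. Divide the disk into finitely many cells of diameter at most $\varepsilon$, each containing at least $c_\varepsilon N$ users. Within a cell, $s_{ij}$ varies by a factor $1+O(\varepsilon)$. We let $\varepsilon\to0$ at the end.

### A. Achievability

Average an optimal $\omega$ over each cell, and mix it with the uniform allocation with weight $\varepsilon$. Then $\varepsilon/N\le\omega_{ij}\le C_\varepsilon/N$. With $D_{ij}=\mu^2+\omega_{ij}\bar B\tau$, every user satisfies
$$\mathcal V_i:=\sum_js_{ij}^2D_{ij}\ge(1-C\varepsilon)\mathcal V.$$

*Encoder.* Let $k=(1-\tau^{-1/4})\bar B/\tau$ and $p_{ij}=k\omega_{ij}$. AP $j$ makes the decisions
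$$d_{ij}=\mathbf 1\{|z_{ij}|^2>\log(1/p_{ij})\}.$$
All these thresholds are $(1+o(1))\tau$. The AP sends the set of detected users and, for each one, the phase of $z_{ij}$ uniformly quantized to $\lceil\sqrt\tau\rceil$ bits. Let $\eta_{ij}$ be this quantized unit complex number, with $\eta_{ij}=0$ if $d_{ij}=0$.

By (10),
$$\mathbb Ed_{ij}=p_{ij}\big(1+a_i\tau s_{ij}+o(\tau/\gamma)\big).\tag{14}$$
The correlation matrix of $(z_{ij})_i$ has norm $O(\gamma)$. By Property 1(b), the list has size $k(1+O(\tau^{-1/2}))$, except with probability $2e^{-ck/(\tau\gamma)}\le e^{-\sqrt N}$. Such a list and its phases take $k\tau(1+O(\tau^{-1/2}))\le\bar B$ nats. We count an overflow as an error and analyze the untruncated messages.

*Detector.* To test user $i$, the CPU reconstructs a direction from the other users on the list:
$$\hat w=\sum_{l\ne i}\eta_{lj}v_l,\qquad u=\hat w/\|\hat w\|,\qquad U_{ij}=L|\phi_i^Hu|^2,$$
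with $u=0$ if $\hat w=0$. This treats the list as a sparse regression codeword [17] whose dictionary is the pilot matrix. The CPU declares user $i$ active if
$$\sum_js_{ij}Z_{ij}>\mathcal V_i/2,\qquad Z_{ij}=\tau(d_{ij}-p_{ij})+\mu\big(\min\{U_{ij},\gamma\}-1\big).$$

*Analysis.* Fix the pilots and the other activities. Let $\mathbb E_0$ and $\mathbb E_1$ refer to $a_i=0$ and $a_i=1$. Except with probability $e^{-N^c}$, both patterns are regular. Define $\Sigma$, $T$ and $w$ under $a_i=0$, and put
$$u'=Tw/\sqrt L=T^2y/\sqrt{\nu L}.$$

For a list of typical size, Property 2(a) gives $\|\hat w\|^2=(1+o(1))k$. The variables $\eta_{lj}$ have mean zero, so the variance bound after Property 1 gives $\|\mathbb E_0\hat w\hat w^H\|=O(\gamma^2k/N)$. Hence
$$\|\mathbb E_0uu^H\|+\|\mathbb E_0u'u'^H\|=O(\gamma^2/N).\tag{15}$$
For such a list, we also have $\operatorname{Re}\hat w^Hy/\sqrt\nu\ge(1-o(1))k\sqrt\tau$. It follows that $|u^Hu'|\ge(1-o(1))\sqrt\mu-O(\gamma^{-1/2})$ with probability tending to one. By (13),
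$$\mu\,\mathbb E_0|u^Hu'|^2\ge\mu^2-o(D).\tag{16}$$

Under $a_i=0$, the law of $(u,u')$ does not involve $\psi=\sqrt L\phi_i\sim\mathcal{CN}(0,I)$. Let $J$ be a fixed polynomial in $|\psi^Hu|^2$ and $|\psi^Hu'|^2$, and regard $\mathbb E_0J$ as a polynomial in $\psi$. Its gradient has the form $\mathbb E_0[\zeta u+\zeta'u']$, where the scalars $\zeta,\zeta'$ have bounded second moments after averaging over $\psi$. Moreover,
$$\|\mathbb E_0\zeta u\|^2\le\|\mathbb E_0uu^H\|\,\mathbb E_0|\zeta|^2,$$
and likewise for $u'$. The Poincaré inequality and (15) give $\operatorname{Var}_\psi\mathbb E_0J=O(\gamma^2/N)$. By hypercontractivity, $\mathbb E_0J$ lies within $t\gamma/\sqrt N=o(\gamma^{-2})$ of its average over $\psi$, except with probability $e^{-N^c}$.

Computing these Gaussian averages gives, simultaneously for all $i$ and $j$,
$$\mathbb E_0U=1+o(\gamma^{-2}),\qquad\mathbb E_0U^2=2+o(1),\qquad\mathbb E_0U^8\le C,$$
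$$\operatorname{Cov}_0\big(U,|\psi^Hu'|^2\big)=\mathbb E_0|u^Hu'|^2+o(\gamma^{-2}).$$
By (3), the likelihood ratio for turning on user $i$ equals
$$1+s_{ij}\big(|\psi^Hu'|^2-\mathbb E_0|\psi^Hu'|^2\big)$$
up to an error of $L^2$ norm $O(\gamma^{-2})$. Therefore
$$\mathbb E_1U=1+s_{ij}\mathbb E_0|u^Hu'|^2+O(\gamma^{-2}),\qquad \mathbb E_1U^2=2+o(1),\qquad\mathbb E_1U^4\le C.$$
Truncating $U$ at $\gamma$ changes its mean by $O(\gamma^{-3})$ and its variance by $o(1)$. By Hölder's inequality, its covariance with $d_{ij}$ is $O(p_{ij}^{3/4})$. Together with (13), (14) and (16), these estimates give
$$\mathbb E_0Z_{ij}=o(D/\gamma),\qquad \mathbb E_1Z_{ij}\ge s_{ij}D_{ij}-o(D/\gamma),$$
and $\operatorname{Var}Z_{ij}=D_{ij}+o(D)$ under both hypotheses.

The summands $s_{ij}Z_{ij}$ are independent and uniformly $o(1)$. Bernstein's inequality bounds both error probabilities by $\exp(-(1-o(1))\mathcal V_i/8)$. The exceptional events are negligible because $\mathcal V=N^{o(1)}$.

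### B. Converse

We use the notation of Section IV, now for all users, active or not. The main step is the following bound. With probability $1-o(1)$ over $(\Phi,a)$, for every AP, every encoder and all weights $f_i\in[0,1]$ that are constant on cells,
$$\sum_if_i\,\mathbb E(x_i/s_i)^2\le\mu^2\sum_if_i+\bar B\tau+o(ND).\tag{17}$$
Call a random vector *negligible* if its mean squared norm is $o(ND)$.

*Reduction to a positive matrix.* Let $\Delta=\mathbb E[ww^H\mid m]-I$ and $Y_i=\phi_i^HT\Delta T\phi_i$. By (3) and (13), the vector $(x_i/s_i)$ differs from $(\pm Y_i)$ by a negligible vector.

The Gaussian law maximizes entropy for a given second moment, so
$$\operatorname{tr}\Delta-\log\det(I+\Delta)\le h.$$
Separate the eigenvalues of $\Delta$ that exceed $\sqrt\tau$ from the rest. This gives $T\Delta T=A+A'$, where
$$A\succeq0,\qquad\operatorname{tr}A\le(1+o(1))h,\qquad\|A'\|_F^2\le C\sqrt\tau\,h.$$
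Put $W_i=\phi_i^HA\phi_i$. Then
$$Y_i-\Big(W_i-\frac{\operatorname{tr}A}L\Big)=\langle\phi_i\phi_i^H-I/L,A'\rangle+\frac{\operatorname{tr}(T\Delta T)}L.$$
The right side is negligible. Its first term has mean squared norm $O(\sqrt\tau B)$, by the dual of (1). Its second has mean squared norm at most $N\operatorname{Var}(\|Tw\|^2)/L^2=O(\gamma)$.

*Large coordinates.* Let $S$ index the $k_0=\lceil L/\log^2\gamma\rceil$ largest values of $W_i$. Property 2(a) gives $\sum_{i\in S}W_i\le(1+o(1))h$. On $S$, the constant $\operatorname{tr}A/L$ is negligible. In addition,
$$Y_i\le(1+o(1))\big(\tau+\mathbb E[(X_i-\tau)_+\mid m]\big),\qquad\sum_i\mathbb E(X_i-\tau)_+^2=2B.$$
Thus, up to a negligible vector, we may cap $W_i$ at $(1+o(1))\tau$ on $S$. By (5), these coordinates contribute at most $\bar B\tau+o(ND)$ to (17).

*Remaining coordinates.* For $A\ne0$, put $\xi_i=LW_i/\operatorname{tr}A-1$. By Property 2(a), the coordinate of rank $k$ satisfies $|\xi_i|\le C(L/k+\log(eN/k))$. For fixed $\kappa>0$, the ranks between $k_0$ and $\kappa N$ contribute at most $o(N)+C\kappa N\log^2(e/\kappa)$ to $\sum_i\xi_i^2$. Beyond rank $\kappa N$, we have $|\xi_i|\le K$ for a constant $K=K(\kappa)$.

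For a fixed $A\succeq0$, averaging over the pilot gives $\mathbb E\xi_i^2=\|A\|_F^2/(\operatorname{tr}A)^2\le1$. For each cell $\mathcal I$, symmetrization and contraction with independent signs $e_i$ then give
$$\mathbb E_\Phi\sup_{A}\Big(\sum_{i\in\mathcal I}\min\{\xi_i^2,K^2\}-|\mathcal I|\Big)_+\le CK\,\mathbb E\Big\|\sum_{i\in\mathcal I}e_i(L\phi_i\phi_i^H-I)\Big\|\le CK\sqrt{NL}.$$
The last bound follows from Bernstein's inequality and a net, and it is $o(N)$. Letting $\kappa\to0$ slowly, we obtain $\sum_{i\notin S}f_i\xi_i^2\le\sum_if_i+o(N)$, uniformly in $A$. Since $\mathbb E(\operatorname{tr}A/L)^2\le(1+o(1))\mu^2$, this proves (17).

*Choice of users.* By the minimax theorem, some probability vector $\pi$ satisfies
$$\sum_j\Big(\mu^2\sum_i\pi_is_{ij}^2+\bar B\tau\max_i\pi_is_{ij}^2\Big)=\mathcal V.$$
Average $\pi$ over each cell, and replace $s_{ij}$ by its maximum on the cell. This increases the left side by a factor of at most $1+C\varepsilon$, and it ensures $\pi_i\le C_\varepsilon/N$.

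Put $Q_i=\sum_j\mathbb Ex_{ij}^2$. Applying (17) at each AP gives $\sum_i\pi_iQ_i\le(1+C\varepsilon)\mathcal V$ for large $N$. By Markov's inequality, at least $c_\varepsilon N$ users satisfy $Q_i\le(1+C\varepsilon)\mathcal V$, with a larger $C$.

*Testing one such user.* Let $P$ and $P'$ be the laws of all the messages before and after flipping $a_i$. For every $x\le1$,
$$\sqrt{1-x}=1-\tfrac x2-\tfrac{x^2}8+O(|x|^3),\qquad \sqrt{1-x}\,\log(1-x)=-x+O(|x|^3),$$
and $\sqrt{1-x}\log^2(1-x)\le Cx^2$. We have $\mathbb Ex_{ij}=0$ and, by (3), $\mathbb E|x_{ij}|^7\le C\gamma^{-7}$. Splitting at $|x_{ij}|=\gamma^{-1/2}$ gives
$$\sum_j\mathbb E|x_{ij}|^3\le\gamma^{-1/2}Q_i+CM\gamma^{-5}=o(\mathcal V).$$

Hence $\sum\sqrt{PP'}=\exp(-Q_i/8+o(\mathcal V))$. Under the product law $\tilde P\propto\sqrt{PP'}$, the variable $\log(P'/P)$ has mean $o(\mathcal V)$ and variance $O(\mathcal V)$. Jensen's inequality now gives
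$$\sum\min(P,P')=\Big(\sum\sqrt{PP'}\Big)\,\tilde{\mathbb E}e^{-|\log(P'/P)|/2}\ge e^{-Q_i/8-o(\mathcal V)}.$$
The two activity patterns have comparable prior probabilities. Averaging over $(\Phi,a)$ and the users yields
$$P^*\ge c_\varepsilon\exp\big(-(1+C\varepsilon)\mathcal V/8-o(\mathcal V)\big).$$
Letting $\varepsilon\to0$ in both subsections proves Theorem 2. ∎

**Remark 4:** The phase of $z_{ij}$ is uniform whether or not user $i$ is active, and the phases take a vanishing fraction of the budget. Their value lies in testing the *other* users, where they supply the term $\mu^2$. For equal coefficients $\beta_{ij}$,
$$\mathcal V\sim\frac M{\lambda^2\gamma^2}\Big(\frac{\bar B^2}{L^2}+\frac{\bar B}N\log\frac NB\Big),$$
and the two terms are equal at $B\sim2(L/\gamma)\log_2\gamma$.

## VII. Extension to I.I.D. Large-Scale Fading

The system model in [1] is geometric, while its decoupling analysis treats the coefficients as i.i.d. With limited backhaul, replacing the geometry by independent coefficients changes the answer.

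**Theorem 3** *[Independent Coefficients].* In Section II, let the $\beta_{ij}$ instead be i.i.d. over users and APs, with a fixed nondegenerate law on $[\beta_-,\beta_+]$. They remain known to all parties, and $P_{\rm err}$ is also averaged over them. Then Theorem 1 holds with $\mathcal E+L/N^2$ in place of $\mathcal E$, with constants that depend on this law.

*Proof:* Property 3 and Section V used only the bounds on the coefficients.

For the converse, the case $B>L$ follows from (8) as before, so let $B\le L$. The component of $x$ orthogonal to $\beta$ has norm at most $\|\bar x\|_2$. For $f=\beta/\|\beta\|_2$, the Poincaré inequality gives $\mathbb E\langle f,x\rangle^2\le V\le C/\gamma$. Thus $\mathbb E\|x\|_2^2\le CN(\mathcal E+L/N^2)$. Use (8) with any pairing, and finish as in Property 4.

It remains to attain $L/N^2$. We use a dithered periodic quantizer, as in [18]. Let $W=C_1N/\sqrt L$, and let $\vartheta_j$ be shared independent uniform phases. AP $j$ sends a bit $m_j\in\{\pm1\}$ with conditional mean $\cos(\|y_j\|^2/W+\vartheta_j)$. The CPU averages
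$$Z_j=2(\beta_{ij}-\mathbb E\beta)\,m_je^{-\imath\vartheta_j}.$$
Condition on $(\Phi,a)$ satisfying Property 2(a) and (b). The $Z_j$ are bounded and i.i.d., and
$$\mathbb EZ_j=\mathbb E\big[(\beta_{ij}-\mathbb E\beta)\det(I-\imath\Sigma_j/W)^{-1}\big].$$
Let $y^0$ be the received signal without user $i$. It is independent of $\beta_{ij}$. The rank-one determinant formula and $\gamma/W\to0$ give
$$\mathbb EZ_j=\frac{a_i}W\Big(\imath\operatorname{Var}(\beta)\,\|\phi_i\|^2\,\mathbb Ee^{\imath\|y^0\|^2/W}+o(1)\Big).$$
Finally, $\operatorname{Var}\|y^0\|^2\le C(L\gamma^2+N)\le CN^2/L$. For large $C_1$, the last expectation therefore has modulus at least $1/2$. Hence $\mathbb EZ_j=0$ when $a_i=0$, and $|\mathbb EZ_j|\ge c/W$ when $a_i=1$. By Hoeffding's inequality, thresholding the modulus of the average gives an error probability of at most $Ce^{-cML/N^2}$. ∎

## VIII. Conclusion

For bounded path loss and Gaussian pilots with $N^{1/2+\delta}\le L\le N$, we have determined, up to constant factors, how many APs are needed when each sends $B$ bits. Decisions are order-optimal on small links and signals on large ones, with a crossover near $(L/\gamma)\log(e\gamma)$ bits. In the regime of Theorem 2, a list of locally detected users with their channel phases attains the exact optimal exponent. Independent large-scale fading adds a third useful message, a reading of the total power. Exact constants at fixed $\gamma$, vanishing activity probabilities and interactive protocols are not covered by these results.
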